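# Networks of least surprise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surprise scores a partition of a network by how unlikely its number of internal links is under a random null model. A high optimum indicates communities only if it is not already forced by the numbers $n$ of nodes and $m$ of links. We determine how much surprise is forced, that is, the minimum over all graphs of the maximum over all partitions. For average degree $k\to\infty$ with $k=n^{o(1)}$ we find this minimum asymptotically. It is $0.1792\ldots m$ up to a transition at $k=2.845\ldots\log n$, and then follows an explicit variational formula. Whenever $m\ge n$ and the density $p$ is bounded away from one, we find the minimum up to constant factors. For fixed $p$ it has order $n\log n$, except at the Turán densities $1/2,2/3,3/4,\ldots$, where it drops to order $n$. The coefficient of $n\log n$ vanishes linearly below each of these densities and as a square root above it. These results hold for both asymptotical and hypergeometric surprise.

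## I. Introduction

Communities in a network are commonly found by maximizing a quality function over the partitions of its nodes [1]. Modularity [2] is the best known example. Another is surprise [3,4], the negative logarithm of a hypergeometric tail probability, whose maximization is NP-hard [5]. Traag, Aldecoa and Delvenne [6] approximated surprise by a Kullback-Leibler (KL) divergence, which made it practical both to optimize and to analyze.

They also observed that a graph without communities can have a large surprise. A near perfect matching in a sparse random graph already scores about $\frac n2\log n$, and a planted partition with a lower score cannot be optimal. This raises the question of how much surprise is due to randomness, and how much is unavoidable. How far can such a lower bound be pushed if it must hold for *every* graph of a given size?

For modularity, the role of fluctuations was pointed out in [7]. Agdur, Kamčev and Skerman [8] later showed that modularity of order $k^{-1/2}$ is forced by the average degree $k$, under conditions on the degree sequence. Some condition is needed, since complete multipartite graphs have modularity zero [9]. A related quantity is the positive discrepancy, the largest excess of links in a single set of nodes. Its minimum was studied by Bollobás and Scott [10] and by Räty, Sudakov and Tomon [11]. Turán graphs are exceptional there too, as they are for the second eigenvalue [12]. An excess $X$ gives surprise of order $X^2/m$ by Pinsker's inequality, as used in [6]. Random graphs have discrepancy $O(\sqrt{mn})$, however, so this route cannot give a universal bound beyond order $n$.

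Here we prove matching upper and lower bounds on the least possible surprise. For average degree $k\to\infty$ with $k=n^{o(1)}$ we obtain an asymptotic formula. Up to a sharp logarithmic threshold in $k$, the minimum is asymptotically attained by attaching all links to a few hubs. Beyond that threshold, hubs combined with a random core do better. For all $m\ge n$ with density bounded away from one we obtain the order of magnitude. It is not monotone in the density, and has an asymmetric cusp at every Turán density. The proofs are given in the appendices.

## II. Surprise

We consider simple undirected graphs and natural logarithms. The notation follows [6] where possible and is listed in Table I. We write $f\lesssim g$ for $f=O(g)$, $f\asymp g$ if also $g\lesssim f$, and $f\sim g$ if $f/g\to1$ as $n\to\infty$.

| Symbol | Meaning |
|---|---|
| $n$, $m$, $M=\binom n2$ | Numbers of nodes, links and pairs |
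| $k=2m/n$, $p=m/M$ | Average degree and density |
| $n_c$, $m_c$ | Nodes and links in community $c$ |
| $m_{\rm int}$, $M_{\rm int}$ | Links and pairs within communities |
| $m_{\rm out}$, $M_{\rm out}$ | Links and pairs between communities |
| $p_{\rm int}$, $p_{\rm out}$ | $m_{\rm int}/M_{\rm int}$ and $m_{\rm out}/M_{\rm out}$ |
| $q$, $\langle q\rangle$ | $m_{\rm int}/m$ and $M_{\rm int}/M$ |
| $X=m_{\rm int}-pM_{\rm int}$ | Excess of internal links |

*Table I. Variables.*

The asymptotical surprise of a partition $\mathcal V$ is
$$\mathcal S(\mathcal V)=mD_+(q\parallel\langle q\rangle).\tag{1}$$
Here $D(q\parallel z)=q\log\frac qz+(1-q)\log\frac{1-q}{1-z}$, and $D_+$ equals $D$ for $q>z$ and zero otherwise, so that only an excess of internal links is rewarded. The original surprise $\mathcal S_{\rm hyp}$ is minus the logarithm of the probability that a uniformly random graph with $m$ links has at least $m_{\rm int}$ internal links. We study
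$$\mathcal S^*(G)=\max_{\mathcal V}\mathcal S(\mathcal V),\qquad \mathcal S_{\min}(n,m)=\min_G\mathcal S^*(G),\tag{2}$$
where $G$ ranges over all graphs with $n$ nodes and $m$ links.

### A. Formulation in densities

Let $\phi(u)=u\log(u/p)-u+p$. For $X>0$, Eq. (1) can be rewritten as
$$\mathcal S=M_{\rm int}\phi(p_{\rm int})+M_{\rm out}\phi(p_{\rm out}).\tag{3}$$
Since $\phi''\ge1$ on $(0,1]$ and $\log x\le x-1$,
$$\tfrac12(u-p)^2\le\phi(u)\le(u-p)^2/p.\tag{4}$$
Suppose that disjoint sets cover $N$ nodes, and that each has at least $t\ge2$ nodes and density at least $u>p$. Using them as communities, with all other nodes as singletons, gives
$$\mathcal S^*\ge\tfrac14Nt\,\phi(u).\tag{5}$$

For upper bounds we put $\chi=X^2/M_{\rm int}+X^2/M_{\rm out}$. For $X>0$ we have (Appendix A)
$$\mathcal S\le\frac\chi p,\qquad \mathcal S\le\mathcal S_{\rm hyp}\le\mathcal S+\frac{\chi}{1-p}+2\log(M+1).\tag{6}$$
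For $X\le0$ we have $\mathcal S=0$ and $\mathcal S_{\rm hyp}\le\log m$, so these partitions can be ignored.

### B. Random graphs

Two routine estimates serve as a reference. In a uniformly random graph, a fixed partition has $\mathcal S_{\rm hyp}>n\log n$ with probability at most $n^{-n}$. There are at most $n!$ partitions, so with high probability none exceeds this value. Hence
$$\mathcal S_{\min}\le n\log n.\tag{7}$$

For a lower bound we replace the matching of [6] by trees, as was done for modularity in [13]. Let $k=n^{o(1)}$. Suppose a set $Y$ induces a subgraph of maximum degree $\Delta=n^{o(1)}$ whose components have at least $\omega$ nodes, where $\omega\to\infty$ and $\omega=n^{o(1)}$. In a rooted spanning tree of each component, repeatedly cut off a minimal branch with at least $\omega$ nodes, and add the final remainder to the last branch. The pieces are connected and have between $\omega$ and $2\Delta\omega$ nodes. Thus $m_{\rm int}\ge(1-1/\omega)|Y|$ and $p_{\rm int}/p\ge n^{1-o(1)}$, so Eq. (3) gives
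$$\mathcal S^*\ge(1-o(1))\,|Y|\log n.\tag{8}$$
Taking $Y$ to be the giant component, a random graph with $k\to\infty$ and $k=n^{o(1)}$ has $\mathcal S^*\sim n\log n$ with high probability.

## III. Sparse graphs

### A. Hubs

A graph can escape Eq. (8) by attaching all its links to $o(n)$ hubs. This exposes it to a different partition. A single community containing the hubs and a random fraction $x$ of the other nodes has $\langle q\rangle\approx x^2$, and $q\ge x$ on average. The best choice of $x$ gives a surprise per link of
$$c_*=\max_{0<x<1}D(x\parallel x^2)=0.1792\ldots\tag{9}$$
The maximizer $x_*=0.255\ldots$ is the unique root of $\log(1+1/x)=2/(1+x)$.

### B. Crossover

The two kinds of graph can be combined. Take a few hubs, a random core with a fraction $y$ of the nodes, and a periphery linked only to the hubs. Let $\theta_1,\theta_2,\theta_3$ be the fractions of hub–periphery, hub–core and core–core links. Trees in the core score about $yn\log n$.

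Alternatively, one community may contain the hubs, a fraction $a$ of the core and a fraction $b$ of the periphery, while a second contains a fraction $a'$ of the core. Then $q$ and $\langle q\rangle$ are close to
$$\hat q=\theta_1b+\theta_2a+\theta_3(a^2+a'^2),\qquad \hat z=\bigl(ya+(1-y)b\bigr)^2+y^2a'^2.\tag{10}$$
We define
$$\Phi(y)=\min_\theta\ \sup_{a,a',b}\ D_+(\hat q\parallel\hat z),\tag{11}$$
where $\theta$ ranges over probability vectors and $a,a',b\in[0,1]$ with $a+a'\le1$. Asymptotically, no other graphs or partitions matter (Appendix B).

**Theorem 1.** *Let $k\to\infty$ with $k=n^{o(1)}$. Then*
$$\mathcal S_{\min}(n,m)\sim\min_{0\le y\le1}\max\{\,y\,n\log n,\ \Phi(y)\,m\,\}.\tag{12}$$
*In this range, $\mathcal S_{\min}\sim c_*m$ if and only if $\limsup k/\log n\le2x_*/c_*=2.845\ldots$, and $\mathcal S_{\min}\sim n\log n$ if and only if $k/\log n\to\infty$. The same holds for hypergeometric surprise.*

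Equation (12) contains the maximum of the two scores, not their sum. Surprise depends on all communities through the single ratio $\langle q\rangle$, so one large community cancels the logarithmic reward of the small ones.

## IV. Dense graphs

### A. Turán densities

The Turán graph $T_r(n)$ divides the nodes as evenly as possible into $r$ classes and links all pairs in different classes. It has $t_r(n)$ links, and its density tends to $\tau_r=1-1/r$. Define
$$g(p)=\begin{cases}\frac12-p,&p\le\frac12,\\[2pt] \min\{\sqrt{p-\tau_r},\ \tau_{r+1}-p\},&\tau_r\le p\le\tau_{r+1},\ r\ge2.\end{cases}\tag{13}$$

**Theorem 2.** *Fix $\delta>0$. For all sufficiently large $n$ and all $n\le m\le(1-\delta)M$,*
$$\mathcal S_{\min}(n,m)\asymp\min\{\,m,\ n+g(p)\,n\log n\,\},\tag{14}$$
*with constants depending only on $\delta$. The same holds for hypergeometric surprise.*

The proof occupies Appendices C–E. The estimate is uniform, so it also describes densities that approach $\tau_r$ as $n$ grows. Surprise of order $n$ is possible in a window of width of order $1/\log n$ below $\tau_r$, but only $1/\log^2n$ above it. At the Turán graph itself we obtain the constant (Appendix F).

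**Theorem 3.** *For fixed $r\ge2$, asymptotical surprise satisfies*
$$\mathcal S_{\min}(n,t_r(n))\sim\mathcal S^*(T_r(n))\sim\frac{r-1}2\left(\log\frac r{r-1}-\frac1r\right)n.\tag{15}$$

### B. The two exponents

The constructions explain the asymmetry. At density $\tau_r-\varepsilon$ we delete links from $T_r(n)$ at random. The expected graph has only $O(n)$ surprise, and the noise has variance of order $\varepsilon$ per pair. It contributes $O(\varepsilon n\log n)$.

At density $\tau_r+\varepsilon$ we use a Turán graph on $n-h$ nodes and an extra class of $h$ nodes linked to it at random. Keeping the degrees equal requires $h\asymp n\sqrt\varepsilon$. All randomness touches the extra class, and it contributes $O(h\log n)$.

The main work is to show that nothing does better. A graph of low surprise contains few disjoint dense sets of logarithmic size, so it is close to a Turán graph. Deleting all nodes that deviate from this structure would lose a factor $\log(1/\varepsilon)$. We instead sort them by the strength of their deviation, and measure their effect in a Euclidean seminorm that low surprise itself provides. The effects then form a convergent series.

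## V. Conclusion

We determined the surprise forced by the size of a network, asymptotically for diverging subpolynomial degree, and up to constants for $m\ge n$ and density bounded away from one. A partition scoring less than this is not optimal in any graph, however the links are arranged. For example, let $k\to\infty$ with $k\le2.84\log n$. An equal bisection that cuts at least $22\%$ of the links is then never optimal for large $n$, because $D(0.78\parallel\frac12)<c_*$.

The results also show where random graphs overstate what is unavoidable. They do so by an unbounded factor when $1\ll k\ll\log n$, and by a factor bounded away from one when $k\asymp\log n$.

We have not determined the coefficient of $n\log n$ at fixed density, nor treated $p\to1$. It would be interesting to know whether random bipartite graphs are asymptotically the least surprising for fixed $p<1/2$.

## Appendix A: Hypergeometric surprise

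The bound $\mathcal S\le\chi/p$ follows from Eqs. (3) and (4). The bound $\mathcal S\le\mathcal S_{\rm hyp}$ is Hoeffding's inequality for sampling without replacement [14].

Let $b(N,j)$ be the binomial probability of $j$ successes in $N$ trials of probability $p$. It satisfies the standard bound $b(N,j)\ge e^{-ND(j/N\parallel p)}/(N+1)$. The probability of exactly $m_{\rm int}$ internal links is $b(M_{\rm int},m_{\rm int})\,b(M_{\rm out},m_{\rm out})/b(M,m)$. Therefore
$$\mathcal S_{\rm hyp}\le M_{\rm int}D(p_{\rm int}\parallel p)+M_{\rm out}D(p_{\rm out}\parallel p)+2\log(M+1).$$
Now $D(u\parallel p)\le\phi(u)+(u-p)^2/(1-p)$ gives Eq. (6).

If $X\le0$ and $m_{\rm int}\ge1$, let $P$ be the tail probability. The hypergeometric mean is at least $m_{\rm int}$ and at most $m_{\rm int}-1+mP$, so $P\ge1/m$. If $m_{\rm int}=0$, then $P=1$.

All lower bounds thus transfer to $\mathcal S_{\rm hyp}$, and upper bounds transfer once $\chi$ is controlled. Since $X\le m_{\rm int}$ and $X\le pM_{\rm out}$, we have for $X>0$
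$$\chi\le m_{\rm int}p_{\rm int}+pm.\tag{A1}$$

## Appendix B: Sparse graphs

We abbreviate $z=\langle q\rangle$. The function $D_+$ is nondecreasing in $q$, nonincreasing in $z$, lower semicontinuous on $[0,1]^2$, and continuous where $z>0$. Since $D_+\le q\log(1/z)$, it is also continuous on each region $q\le C\sqrt z$. By compactness, $\Phi$ is lower semicontinuous and the minima in Eqs. (11) and (12) are attained. Let $\Lambda$ denote the right-hand side of Eq. (12).

### 1. The function $\Phi$

Put $x=ya+(1-y)b$. The choice $\theta=(1-y,y,0)$ gives $\hat q=x$ and $\hat z\ge x^2$, so $\Phi\le c_*$. We need four further properties.

*(i) $\Phi(y)=c_*$ for $y\le x_*$.* Take $a'=0$ and let $(a,b)$ be either $(1,\frac{x_*-y}{1-y})$ or $(0,\frac{x_*}{1-y})$. Both choices have $\hat z=x_*^2$. With weights $x_*$ and $1-x_*$, the averages of $a$, $a^2$ and $b$ all equal $x_*$. For every $\theta$, one of the choices therefore has $\hat q\ge x_*$.

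*(ii) $\Phi(y)<c_*$ for $x_*<y<1$.* Choose $v>0$ with $(1+v)x_*<y$, and let $\theta=(1-y-\eta v,\ y-\eta,\ \eta(1+v))$. Then
$$\hat q=x+\eta\bigl[(1+v)(a^2+a'^2)-a-vb\bigr].$$
As $\hat q=O(\sqrt{\hat z})$, the divergence is jointly continuous in $(\eta,a,a',b)$. At $\eta=0$ its maximizers have $a'=0$ and $x=x_*$. There $a\le x_*/y$, so the bracket is negative. A small $\eta>0$ lowers the value near these maximizers, and elsewhere the value stays below $c_*$ by compactness.

*(iii) $\Phi(y)>0$ for $y<1$.* Otherwise some $\theta$ has $\hat q\le\hat z$ everywhere. Then $a=b=\frac12$, $a'=0$ forces $\theta_3=1$, and $a=1$, $b=0$ forces $y=1$.

*(iv) $\Phi(y)\to\Phi(1)=0$ as $y\to1$.* For $y\ge\frac12$ and $\theta=(1-y,0,y)$ we have $\hat q-\hat z\le2(1-y)$ and $\hat q\le3\sqrt{\hat z}$. The claim follows by uniform continuity.

By (i), $\min\{c_*m,x_*n\log n\}\le\Lambda\le c_*m$. Together with (ii), this shows that $\Lambda\sim c_*m$ exactly when $c_*m\le(1+o(1))x_*n\log n$. By (iii) and semicontinuity, $\Phi$ is bounded away from zero on each interval $[0,1-\eta]$. Together with (iv), this shows that $\Lambda\sim n\log n$ exactly when $m/(n\log n)\to\infty$. It remains to prove $\mathcal S_{\min}\sim\Lambda$, for which we may pass to subsequences.

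### 2. Lower bound

In any graph, let $H$ consist of the nodes of degree above $k^2$, so $|H|\le n/k=o(n)$. Let $Z$ be the union of the components of $G-H$ with fewer than $\sqrt k$ nodes, and $Y$ the union of the others. There are $o(m)$ links inside $Z$ and none between $Y$ and $Z$.

Along a subsequence, $|Y|/n\to y$, and the fractions of links between $H$ and $Y$ and inside $Y$ tend to $\theta_2$ and $\theta_3$. Put $\theta_1=1-\theta_2-\theta_3$. Equation (8) gives $\mathcal S^*\ge(1-o(1))yn\log n$.

Now fix $a,a',b$ and put $H$ in a first community. Independently, send each node of $Y$ to the first community with probability $a$ and to a second with probability $a'$. Send each node of $Z$ to the first with probability $b$. All other nodes are singletons.

Then $z\to\hat z$ in probability and $\mathbb Eq\ge\hat q-o(1)$. Since $q\le1$, some outcome has both $z=\hat z+o(1)$ and $q\ge\hat q-o(1)$. Semicontinuity gives $\liminf\mathcal S^*/m\ge D_+(\hat q\parallel\hat z)$ for all $a,a',b$, and hence $\liminf\mathcal S^*/m\ge\Phi(y)$. Thus $\mathcal S^*\ge(1-o(1))\Lambda$.

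### 3. Upper bound

Assume $m/(n\log n)\to\kappa\in[0,\infty]$. For $\kappa=\infty$, Eq. (7) suffices. Otherwise $\Lambda\asymp m$. Take $y=0$ if $\kappa=0$, and let $y$ minimize $\max\{y,\kappa\Phi(y)\}$ if $\kappa>0$. If $y=1$ we again use Eq. (7), so assume $y<1$. Let $\theta$ attain $\Phi(y)$. For $y=0$, finiteness of $\Phi$ forces $\theta=(1,0,0)$.

Take a set $H$ of $\lceil Ck\rceil$ hubs, a core $Y$ of $\lfloor yn\rfloor$ nodes, and let $Z$ be the rest. Link pairs independently, with one probability for each of the blocks $H$–$Z$, $H$–$Y$ and $Y$–$Y$. Choose the expected block totals to be integers $\theta_im+O(1)$ with sum $m$, which is possible for a large constant $C$.

An integer mean of a binomial variable is also a mode. So with probability at least $n^{-6}$ all three totals equal their means. The two properties below fail with probability $o(n^{-6})$, and hence both hold in some graph with exactly $m$ links.

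First, let $h_c,a_c,b_c$ be the fractions of $H,Y,Z$ in community $c$, with $a_c=0$ if $Y$ is empty. Uniformly over all partitions,
$$q\le\sum_c\bigl[h_c(\theta_1b_c+\theta_2a_c)+\theta_3a_c^2\bigr]+o(1).\tag{B1}$$
To see this, fix a small $\eta>0$. A given partition exceeds its expected $q$ by $\eta$ with probability at most $e^{-\eta^2m/3}$. Since $m/n\to\infty$, a union bound covers all partitions with at most $3/\eta+1$ communities. Any partition can be reduced to this many by merging the communities with $h_c+a_c+b_c\le\eta$ into groups where this sum is at most $2\eta$. Merging does not decrease $q$, and the groups contribute at most $2\eta$ to the sum in Eq. (B1). Finally let $\eta\to0$ slowly.

Second, the number $m_Y$ of internal links inside $Y$ satisfies, for all partitions and a constant $C'$,
$$m_Y\log\frac{m_Y}{C'pM_{\rm int}}\le(|Y|+10)\log n.\tag{B2}$$
Indeed, the link probability in $Y$ is $O(p)$. A partition of $Y$ with $M_Y\le M_{\rm int}$ internal pairs therefore has $j$ internal links with probability at most $(C'pM_Y/j)^j$. There are at most $n^{|Y|}$ partitions of $Y$ and $n^2$ values of $j$.

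Now take any sequence of partitions with $q>z$. Let $(a,b)$ be the fractions of a community maximizing $\theta_1b_c+\theta_2a_c$, and let $a'^2$ be the sum of $a_c^2$ over the other communities. Then $a+a'\le1$, $q\le\hat q+o(1)$ and $z\ge\hat z-o(1)$. We may assume that all these quantities converge.

If $\lim z>0$, continuity and monotonicity give $\mathcal S\le(\Phi(y)+o(1))m$.

If $z\to0$, then $\hat z\to0$, and finiteness of $\Phi(y)$ forces $q\to0$. Write $q=q_H+q_Y$ according to whether a link touches a hub. We have
$$mq_H\le|H|\max_c(n_c-1)\le|H|\,n\sqrt z,\tag{B3}$$
so $q_H=O(\sqrt z)$. Using Eq. (B2),
$$\mathcal S\le mq\log\frac qz\le m\Bigl(q_H\log\frac{q_H}z+q_Y\log\frac{q_Y}z+q\log2\Bigr)\le yn\log n+o(m).$$

In the first case $p_{\rm int}\to0$, and in the second $m_{\rm int}=o(m)$. So $\chi=o(m)$ by Eq. (A1), and both versions of surprise are at most $(1+o(1))\Lambda$. This proves Theorem 1. ∎

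## Appendix C: Away from the Turán densities

Only finitely many $r\ge2$ have $\tau_r\le1-\delta/2$. Appendices D and E treat densities within a small constant $\varepsilon_0<\delta/2$ of one of these. Here we treat all other densities. For them $g(p)\asymp1$, and Theorem 2 asserts that $\mathcal S_{\min}\asymp\min\{m,n\log n\}$. We write $K_r(s)$ for the complete $r$-partite graph with classes of size $s$. Its density exceeds $\tau_r$.

*Upper bound.* By Eq. (7), we may assume $m\le n\log n$. Place all links between $\lceil k\rceil$ hubs and the other nodes. Equation (B3) gives $q=O(\sqrt z)$, so $\mathcal S\le mq\log(1/z)=O(m)$. Also $\chi=O(m)$ by Eq. (A1).

*Lower bound for $p\le\frac12-\varepsilon_0$.* Let $L=\log(1/p)$ and $s=\max\{1,\lfloor\log n/(10L)\rfloor\}$. Let $H$ be the set covered by a maximal family of disjoint copies of $K_2(s)$. If $|H|\ge n/10$, then Eq. (5) and $\phi(\frac12)\gtrsim L$ give $\mathcal S^*\gtrsim nsL\gtrsim n\log n$.

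Suppose $|H|<n/10$. A graph on at most $n$ nodes without $K_2(s)$ has at most $n^{2-1/s}+sn$ links [15], and none if $s=1$. For $s\ge2$ we have $n^{-1/s}\le p^{10}$ and $p\ge n^{-1/20}$. So $G-H$ has at most $m/10$ links. The community formed by $H$ and a random half of the other nodes has $z\le0.55^2+o(1)$ and $\mathbb Eq\ge0.45-o(1)$. Hence $\mathcal S^*\gtrsim m$.

*Lower bound for $\tau_r+\varepsilon_0\le p\le\tau_{r+1}-\varepsilon_0$.* Every large graph on $N$ nodes with density at least $\tau_r+\varepsilon_0/2$ contains $K_{r+1}(\lfloor c\log N\rfloor)$, where $c=c(r,\varepsilon_0)>0$ [16]. We can therefore remove such subgraphs until $\varepsilon_0n/5$ nodes are covered. Each has density at least $p+\varepsilon_0$, so Eq. (5) gives $\mathcal S^*\gtrsim n\log n$. ∎

## Appendix D: Constructions near a Turán density

Fix $r\ge2$, write $\tau=\tau_r$, and let $|p-\tau|\le\varepsilon_0$. Constants may depend on $r$. Recall that $\tau M\le t_r(n)=\tau n^2/2-O(1)$. We define two random graphs with independent links and $m$ links in expectation. Each has a parameter $\nu$ such that the number of links has variance at most $\nu n$.

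*Case $m\le t_r(n)$.* Delete each link of $T_r(n)$ with probability $\eta=1-m/t_r(n)$. Put $\nu=\eta n\lesssim1+n\max\{\tau-p,0\}$.

*Case $m>t_r(n)$.* Let $E=m-\tau n^2/2\ge-O(1)$, and let $h$ be the least positive integer with $f(h)\le0$, where
$$f(h)=m-\tfrac\tau2(n-h)^2-kh=E\left(1-\tfrac{2h}n\right)-\tfrac\tau2h^2.$$
Then $h\le1+n\sqrt{2(p-\tau)}\le n/4$, and so $E\le\tau h^2$. Since $f(h-1)\ge-O(1)$, it follows that $|f(h)|=O(h)$.

Take $T_r(n-h)$ and $h$ extra nodes with no links among them. Link each extra node to each other node with probability $\beta=(m-t_r(n-h))/(h(n-h))$. The extra nodes have expected degree $k+O(1)$. Hence $\beta\in[\tau/2,1]$ for small $\varepsilon_0$. Put $\nu=h$.

### 1. Expected excess

Let $P$ be the expected adjacency matrix. In both cases all its row sums are $k+O(1)$. Moreover $w^TPw\le0$ for every $w\perp\mathbf 1$. To see this, let $w_i$ be the sum of $w$ over Turán class $i$, and let $u=\sum_iw_i$. In the first case $w^TPw=-(1-\eta)\sum_iw_i^2$. In the second it equals $u^2-\sum_iw_i^2-2\beta u^2\le(\tau-2\beta)u^2$.

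Write the indicator vector of community $c$ as $(n_c/n)\mathbf 1+w$. Then $w\perp\mathbf 1$ and $\|w\|_1=2n_c(n-n_c)/n$, so
$$\mathbb Em_c-p\binom{n_c}2\le\frac{kn_c^2}{2n}-p\binom{n_c}2+O(\|w\|_1)\lesssim\frac{n_c(n-n_c)}n.$$
Singletons contribute zero. Summing over the other communities gives
$$\mathbb EX\le C\min\{M_{\rm int},M_{\rm out}/n\}\le C\sqrt{n\min\{M_{\rm int},M_{\rm out}\}}.\tag{D1}$$

### 2. Fluctuations

The graph has exactly $m$ links with probability at least $n^{-2}$. The following estimates fail with probability $o(n^{-2})$, so some graph with $m$ links satisfies them all.

First, for every partition,
$$X-\mathbb EX\le C\sqrt{\nu M_{\rm int}\log n}.\tag{D2}$$
In the first case, the number of deleted internal links falls $u$ below its mean with probability at most $\exp(-u^2/(2\eta M_{\rm int}))$. We take $u^2=4\nu M_{\rm int}\log n$ and a union bound over partitions.

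In the second case, consider a set of $j\ge2$ nodes, of which $i$ are extra. By Hoeffding's inequality, its number of links exceeds the mean by more than $j\sqrt{2i\log n}$ with probability at most $n^{-4j}$. We may thus assume that no set does so. Summing over communities with $n_c\ge2$, and using Cauchy–Schwarz and $n_c^2\le4\binom{n_c}2$, gives Eq. (D2).

Next suppose $0<M_{\rm out}<M_{\rm int}$. The largest community then has at least $n/2$ nodes. If $j$ nodes lie outside it, then $M_{\rm out}\ge jn/2$, and there are at most $n^{2j}$ such partitions. By Bernstein's inequality, each satisfies
$$\mathbb Em_{\rm out}-m_{\rm out}\le C\bigl(\sqrt{\nu nj\log n}+j\log n\bigr)\lesssim\sqrt{M_{\rm out}(n+\nu\log n)}$$
except with probability $n^{-6j}$. When the graph has $m$ links, the left-hand side equals $X-\mathbb EX$.

Together these bounds give $\chi\lesssim n+\nu\log n\lesssim n+g(p)n\log n$ whenever $X>0$. Equation (6) now gives the upper bound in Theorem 2. ∎

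## Appendix E: Lower bound near a Turán density

Again let $\tau=\tau_r$ and $|p-\tau|\le\varepsilon_0$. We use two known results, each valid for all sufficiently large numbers $N$ of nodes.

* **Blow-ups [17].** For each $\gamma'>0$ there is $c>0$ such that a graph with at least $\gamma'N^{r+1}$ cliques of size $r+1$ contains $K_{r+1}(\lfloor c\log N\rfloor)$.
* **Stability [18], combined with the removal lemma [19].** For each $\gamma>0$ there is $\gamma'>0$ such that a graph of density at least $\tau-\gamma'$, with at most $2\gamma'N^{r+1}$ cliques of size $r+1$, differs from a copy of $T_r(N)$ in at most $\gamma N^2$ pairs.

We choose positive constants $\alpha,\gamma,\gamma',c_2,c_1,\sigma_0,\varepsilon_0$ in this order, each sufficiently small in terms of $r$ and the earlier ones. For a graph $G=(V,E)$ with adjacency matrix $A$, define $\sigma$ by
$$\mathcal S^*(G)=c_1\sigma\,n\log n.$$
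A maximal matching has at least $m/(2n)$ links, so Eq. (5) gives $\mathcal S^*\gtrsim n$. Hence $\sigma\ge1/\log n$. It remains to show $\sigma\gtrsim g(p)$, and we may assume $\sigma\le\sigma_0$.

### 1. Degrees and eigenvalues

Let $B=A-p\mathbf 1\mathbf 1^T$, and let $k_v$ be the degree of node $v$. Using only $\mathcal S^*\le n\log n$, we show that
$$\sum_v|k_v-pn|\le n^{9/5},\qquad\lambda_{\max}(B)\le\lambda:=n^{14/15}.\tag{E1}$$

By Eqs. (3) and (4), every single set of nodes has excess at most $\sqrt{2M\mathcal S^*}$. Independent rounding then gives $f^TBf\le\xi^2n^2$ for all $f\in[0,1]^V$, where $\xi^2=2\sqrt{(\log n)/n}$.

Apply this to $\mathbf 1-\xi f$, using $\mathbf 1^TB\mathbf 1=-pn$ and $f^TBf\ge-n^2$. We obtain $\mathbf 1^TBf\ge-2\xi n^2$. Replacing $f$ by $\mathbf 1-f$ gives $|\mathbf 1^TBf|\le2\xi n^2$. Hence $\|B\mathbf 1\|_1\le4\xi n^2$, which proves the first claim.

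Any $u\in[-1,1]^V$ equals $2f-\mathbf 1$ for such an $f$, so $u^TBu\le12\xi n^2\le n^{9/5}$. If $v$ is a unit eigenvector with eigenvalue $\mu>0$, then $u=Bv/\sqrt n$ lies in $[-1,1]^V$ and $u^TBu=\mu^3/n$. This proves the second claim.

### 2. Classes

We find a partition $V=R\cup V_1\cup\dots\cup V_r$ with the following properties:

* $|R|\le\sigma n$ and $|V_i|\ge n/r-\alpha n$;
* each node of $V_i$ is linked to all but at most $3\alpha n$ nodes of the other classes $V_{i'}$.

Let $U_0$ be the set covered by a maximal family of disjoint copies of $K_{r+1}(\lfloor c_2\log n\rfloor)$. Their densities exceed $p$ by a constant, so Eq. (5) and the choice of $c_1$ give $|U_0|\le\sigma n/2$. By the blow-up theorem, any $N\ge\sqrt n$ nodes outside $U_0$ span fewer than $\gamma'N^{r+1}$ cliques of size $r+1$. Thus $G$ has at most $2\gamma'n^{r+1}$ such cliques. It therefore differs in at most $\gamma n^2$ pairs from a Turán graph with classes $Q_1,\dots,Q_r$.

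Call a node outside $U_0$ *mixed* if it has at least $\alpha n$ neighbors in every $Q_i$. A mixed node forms a clique with at least $((\alpha/2)^r-\gamma)n^r$ sets of $r$ nodes outside $U_0$. Suppose there were $N=\lceil\sqrt n\rceil$ mixed nodes. Together with $N$ random nodes outside $U_0$, they would span in expectation at least $(\alpha/2)^rN^{r+1}/(2r+2)$ cliques of size $r+1$. This exceeds $\gamma'(2N)^{r+1}$, a contradiction.

Let $R$ consist of $U_0$, the mixed nodes, and the nodes of degree below $(\tau-\alpha)n$. By Eq. (E1), $|R|\le\sigma n$. Every other node has fewer than $\alpha n$ neighbors in some $Q_i$, and we place it in the corresponding $V_i$. It then misses at most $2\alpha n+1$ nodes outside $Q_i$.

A node that changes class lacks at least $n/(2r)$ of its Turán links, so there are at most $4r\gamma n$ such nodes. Since $4r\gamma+\sigma\le\alpha/2$, both properties follow.

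### 3. Links within classes

Let $\ell=\lceil\log_2(1/\sigma)\rceil=O(\log\log n)$. By the choice of $\sigma_0$ we have $r\ell^2\sigma\le\alpha$. For $1\le j\le\ell$, put $s_j=\lfloor\log n/(10j)\rfloor$. Let $U_j$ be the set covered by a maximal family of disjoint copies of $K_2(s_j)$, each inside one class $V_i$. We claim that
$$|U_j|\le j\sigma n.\tag{E2}$$

Otherwise, select copies covering between $j\sigma n/2$ and $j\sigma n$ nodes. Extend them one at a time, adding $s_j$ random unused nodes from each of the other $r-1$ classes. At least $n/(2r)$ nodes remain available in each class. Each link needed to form $K_{r+1}(s_j)$ is therefore absent with probability at most $6r\alpha$. Some extension thus has density at least
$$(1-6r\alpha)\tau_{r+1}\ge p+\frac1{2r(r+1)}.$$
Equation (5) now gives $\mathcal S^*\ge c(r)\,\sigma n\log n$, which contradicts the choice of $c_1$.

Next, for all $Y,Z\subseteq V_i\setminus U_j$,
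$$\mathbf 1_Y^TA\mathbf 1_Z\le4^{-j}|Y||Z|+n^{3/2}.\tag{E3}$$
This is the counting argument of [15]. If Eq. (E3) fails, then $|Y|,|Z|\ge\sqrt n$, and nodes of $Z$ have on average at least $4^{-j}|Y|\ge2s_j$ neighbors in $Y$. By convexity, some $s_j$ nodes of $Y$ have at least $|Z|(4^{-j}/2)^{s_j}\ge n^{1/4}$ common neighbors in $Z$. This contradicts the maximality of the family defining $U_j$.

### 4. Densities above $\tau$

Define the cores $C_i=V_i\setminus(U_1\cup\dots\cup U_\ell)$, so that $|C_i|\ge n/r-2\alpha n$. Let $F$ be the number of unlinked pairs between different cores. We show that
$$(p-\tau)n^2+2F\le86\,\sigma^2n^2.\tag{E4}$$

Divide the nodes outside the cores into layers. For $0\le j<\ell$, the set $(V_i\cap U_{j+1})\setminus(U_1\cup\dots\cup U_j)$ is a layer of level $j$, attached to $C_i$. The set $R$ is a further layer of level $0$, attached to $C_1$. By Eq. (E2), the layers of level $j$ have total size at most $(j+2)\sigma n$.

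By Eq. (E1), $\|f\|_*^2=f^T(\lambda I-B)f$ defines a seminorm. For a layer $Y$ of level $j$ attached to the core $C$, put
$$f_Y=\mathbf 1_Y-\frac{|Y|}{|C|}\mathbf 1_C.$$
This vector has sum zero and entries in $[-1,1]$. Using Eq. (E3), or the trivial bound when $j=0$,
$$\|f_Y\|_*^2\le\lambda n+2\frac{|Y|}{|C|}\mathbf 1_Y^TA\mathbf 1_C\le2\cdot4^{-j}|Y|^2+2\lambda n.$$

Let $w=\mathbf 1-\sum_Yf_Y$. It has sum $n$, vanishes outside the cores, and is a constant between $1$ and $2$ on each core. Since $\|\mathbf 1\|_*^2\le2\lambda n$ and $\sigma\ge1/\log n$, the triangle inequality gives
$$\|w\|_*\le\sqrt2\,\sigma n\sum_{j\ge0}(j+2)2^{-j}+O(\ell\sqrt{\lambda n})\le9\sigma n.$$
Consequently $w^TAw\ge(p-81\sigma^2)n^2$.

On the other hand, pairs in different cores contribute at most $\tau n^2-2F$ to $w^TAw$. By Eq. (E3) with $j=\ell$, pairs within cores contribute at most $4(4^{-\ell}n^2+rn^{3/2})\le5\sigma^2n^2$. This proves Eq. (E4).

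For $p\ge\tau$ we conclude that $\sigma\gtrsim\sqrt{p-\tau}$, as required.

### 5. Densities below $\tau$

Let $p=\tau-\varepsilon$ with $\varepsilon>0$. If $\sigma\ge\varepsilon$ we are done. Otherwise $\varepsilon>1/\log n$, and Eq. (E4) gives $F\le(1+\alpha)\varepsilon n^2/2$. Number the cores so that $C_1$ meets the most of these $F$ missing pairs. At most $(1-2/r)F$ of them then avoid $C_1$.

Put $t=\lfloor\log n/(16r^3\varepsilon)\rfloor\le\log^2n$. We show that after any $\alpha n$ nodes have been removed, there remains a set of $rt$ nodes with density at least $p+\varepsilon/r$. The argument is a form of dependent random choice [20].

Let $W_i$ be what remains of $C_i$. Let $P$ consist of the nodes of $W_1$ in at most $4r\varepsilon n$ missing pairs, so that $|P|\ge n/(2r)$. Choose $v\in P$ uniformly. For each $i\ge2$, independently choose a uniform $t$-subset of the set $N_i(v)$ of neighbors of $v$ in $W_i$. Let $T$ be the union of these subsets.

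We have $|N_i(v)|\ge|W_i|-4r\varepsilon n\ge n/r-4\alpha n$. The expected number of missing pairs in $T$ is therefore at most
$$\frac{(1-2/r)F\,t^2}{(n/r-4\alpha n)^2}\le\left(1-\frac3{2r}\right)\frac{\varepsilon(rt)^2}2.\tag{E5}$$
The same bound on $|N_i(v)|$ gives
$$\prod_{i\ge2}\binom{|W_i|}t\Big/\binom{|N_i(v)|}t\le e^{8r^3\varepsilon t}\le\sqrt n.$$
So each outcome $(v,T)$ has probability at most $\sqrt n\,|P|^{-1}\prod_{i\ge2}\binom{|W_i|}t^{-1}$. Summing over outcomes, $T$ has fewer than $t$ common neighbors in $P$ with probability at most $t\sqrt n/|P|=o(1)$.

By Eq. (E5), some $T$ thus has $t$ common neighbors in $P$ and at most $(1-1/r)\varepsilon(rt)^2/2$ missing pairs. Together with these neighbors it spans at least $(p+\varepsilon/r)(rt)^2/2$ links, as claimed.

We remove such sets until $\alpha n$ nodes are covered. Equations (4) and (5) give $\mathcal S^*\gtrsim nt\varepsilon^2\gtrsim\varepsilon n\log n$. This completes the proof of Theorem 2. ∎

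## Appendix F: Turán graphs

Let $m=t_r(n)$, so that $p\ge\tau$, $p\to\tau$ and $\phi(1)\to\log\frac r{r-1}-\frac1r$.

In $T_r(n)$ every community has $m_c\le\tau n_c^2/2$, and hence $X\le\tau n/2$. By convexity, $M_{\rm int}\phi(p_{\rm int})\le X\phi(1)/(1-p)$. By Eqs. (4) and (D1), $M_{\rm out}\phi(p_{\rm out})=O(1)$. Therefore $\mathcal S^*(T_r(n))\le(1+o(1))\frac{r-1}2\phi(1)\,n$.

Conversely, let $G$ be any graph with $m$ links. We may assume $\mathcal S^*(G)\le n\log n$. By Eq. (E1), deleting $o(n)$ nodes leaves minimum degree at least $(\tau-o(1))n$. Adding $o(n)$ nodes linked to all others gives a graph on $N$ nodes, with $r$ dividing $N$ and minimum degree at least $\tau N$. By the Hajnal–Szemerédi theorem [21], every such graph can be partitioned into cliques of size $r$.

All but $o(n)$ of these cliques lie in $G$. Used as communities, they give $p_{\rm int}=1$ and $M_{\rm int}\sim(r-1)n/2$. Equation (3) now gives $\mathcal S^*(G)\ge(1-o(1))\frac{r-1}2\phi(1)\,n$, which proves Theorem 3. ∎
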